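\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:} }
\newcommand{\QED}{\hfill$\blacksquare$\medskip}

\title{A Conditional Central Limit Theorem for a sequence of Brownian motions in the unit sphere in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The centered, renormalized sum of $K$ independent Brownian motions in $S_{n-1}$, with a common starting point, is observed in a white noise of amplitude $\eps\le1$. We ask what it reveals about the summands at a fixed time $t>0$. Let $m$ be a power of $2$. For a spherical harmonic with degree in $(m/2,m]$, the optimal mean square filtering error is of order $\min\{1,K(\eps/K)^{1/m}\}$, uniformly in $\eps$ and in $K\ge K_0(n,m)$. If $K\to\infty$ and $K^{1-2m}\ll\eps\ll K^{1-m}$, the filter converges to the law of the Gaussian fluctuation field conditioned on its harmonics of degree at most $m$. For fixed $K$, we also find the exact order, as $\eps\to0$, of the error in locating the $K$ points.
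\end{abstract}

\section{Introduction}

This paper takes up the Central Limit Theorem (CLT) of Vakeroudis and Yor \cite{VY} from the point of view of an observer. Let $\Theta^{(1)},\ldots,\Theta^{(K)}$ be independent Brownian motions in $S_{n-1}\subset\R^n$, $n\ge2$, started at one point $\theta_0$. They show that
\[
Z^K_t=\frac1{\sqrt K}\sum_{k=1}^K\left(\Theta^{(k)}_t-E[\Theta^{(k)}_t]\right)
\]
converges in law to a Gaussian process driven by $n$ Brownian motions. In the polymer model of \cite{VYH}, the $\Theta^{(k)}$ are the rods of a chain, and $Z^K$ is the fluctuation of its free end. \emph{What can be learnt about the rods by watching the free end?}

The Gaussian limit suggests that one learns only $n$ linear statistics of the rods. However, the bracket of $Z^K$ contains their second moments, the brackets of these contain the fourth moments, and so on. The exact path of $Z^K$ thus determines all the rods, up to their order. To pass from one answer to the other, we observe
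\begin{equation}\label{obs}
Y_t=\int_0^tZ^K_s\,ds+\eps V_t,\qquad \cY_t=\sigma(Y_s,\ s\le t),\qquad 0<\eps\le1,
\end{equation}
where $V$ is an independent Brownian motion in $\R^n$.

Section \ref{secH} presents the spherical harmonics of the sample and their brackets. In Section \ref{secCLT}, we obtain two-sided bounds for their filtering errors, and a conditional CLT. For $\eps=K^{-\alpha}$ and $K\to\infty$, the fluctuation of a harmonic of degree $\ell$ can be recovered if and only if
\[
\alpha>2^{\lceil\log_2\ell\rceil}-1 .
\]
So degree $2$ appears at $\alpha=1$, degrees $3$ and $4$ appear together at $\alpha=3$, degrees $5$ to $8$ at $\alpha=7$, and so on, in every dimension. In Section \ref{secK}, $K$ is fixed and we locate the rods themselves. The Appendix contains the three tools: an estimator, a coupling and a rank computation.

The closest earlier work is that of Picard \cite{Pic}, who filters a diffusion in small noise by estimating the observed semimartingale together with its quadratic variation, on two time scales. The exact observation of a bracket is studied in \cite{CKX}, and the question whether the filtering error vanishes with the noise in \cite{vH}. For fixed $K$, our exponent for degree $2$ is the one known for spot volatility under microstructure noise \cite{MS,Rei}. For statistics of the second bracket, the volatility of volatility, see \cite{Vet,Liu}. Here the number of brackets is arbitrary, the lower bounds hold for one given diffusion rather than over a class of models, and the estimates of Section \ref{secCLT} are uniform in $K$. The conditional CLT rests on this uniformity. We have not found these results in the literature.

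\section{A presentation of the harmonics of the sample}\label{secH}

Write $S=S_{n-1}$ and $X_s=(\Theta^{(1)}_s,\ldots,\Theta^{(K)}_s)\in S^K$. As in \cite{VY}, we use Stroock's equation \cite{Str}:
\begin{equation}\label{sde}
dX_s=\Pi(X_s)\,dB_s-\frac{n-1}2X_s\,ds .
\end{equation}
Here $B$ is a Brownian motion in $\R^{nK}$, and $\Pi(x)$ is block diagonal with blocks $I-x_kx_k^{\top}$. The filtration of $(B,V)$ is $(\cF_s)$. A time $t>0$ is fixed throughout. Unless otherwise stated, constants do not depend on $K$ or $\eps$.

Let $\cH_\ell$ be the space of real spherical harmonics of degree $\ell$. On it, $\frac12\Delta=-\lambda_\ell$, with $\lambda_\ell=\ell(\ell+n-2)/2$. We set
\[
\cP_m=\cH_1\oplus\cdots\oplus\cH_m,\qquad N_m=\dim\cP_m=\binom{n+m-1}{n-1}+\binom{n+m-2}{n-1}-1 .
\]
For a polynomial $f$ on $S$, put
\[
F_f(x)=\frac1{\sqrt K}\sum_{k=1}^Kf(x_k),\qquad Z^K_s(f)=F_f(X_s)-E[F_f(X_s)] .
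\]
All gradients are tangential, and $\Gamma(f,g)=\nabla f\cdot\nabla g$. Since $2\Gamma(f,g)=\Delta(fg)-f\Delta g-g\Delta f$, we have
\begin{equation}\label{gamma}
\nabla F_f\cdot\nabla F_g=K^{-1/2}F_{\Gamma(f,g)},\qquad \Gamma(\cP_a,\cP_b)\subset\R\oplus\cP_{a+b}.
\end{equation}

Take linearly independent harmonics $f_1,\ldots,f_d$, each of a single positive degree, and let $y=(F_{f_1},\ldots,F_{f_d})$. Let $\Lambda$ be the diagonal matrix of the corresponding $\lambda_\ell$, let $Dy$ be the matrix with rows $\nabla F_{f_1},\ldots,\nabla F_{f_d}$, and let $Q=Dy\,Dy^\top$. It\^o's formula gives
\begin{equation}\label{ito}
dy(X_s)=-\Lambda y(X_s)\,ds+Dy(X_s)\,dB_s .
\end{equation}
The matrix $Q$ is bounded. Hence $\sup_{s\le t}|Z^K_s(f)|$ is bounded in every $L^p$, for each polynomial $f$. By (\ref{gamma}), the entries of $Q$ are empirical means of polynomials, so their gradients and Laplacians are bounded. The matrix $\bar Q(s)=E[Q(X_s)]$ does not depend on $K$, and for $\delta\le1$,
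\begin{equation}\label{Qbounds}
E\Big[\sup_{s\le t}|Q(X_s)-\bar Q(s)|^2\Big]\le\frac CK,\qquad
E\Big[\sup_{v\le s\le v+\delta}|Q(X_s)-Q(X_v)|^2\,\Big|\,\cF_v\Big]\le C\delta .
\end{equation}

For $s>0$, the heat kernel is positive, so $\bar Q(s)$ is positive definite. Let $\bar L(s)$ be its Cholesky factor: $\bar L$ is lower triangular with positive diagonal, and $\bar L\bar L^\top=\bar Q$. By (\ref{Qbounds}) and the martingale CLT, exactly as in \cite{VY}, the process $\bar y^K_s=y(X_s)-E[y(X_s)]$ converges in law in $C([0,t],\R^d)$ to
\begin{equation}\label{limit}
\bar y^\infty_s=\int_0^se^{-\Lambda(s-v)}\bar L(v)\,dW^\infty_v ,
\end{equation}
where $W^\infty$ is a Brownian motion in $\R^d$. These limits define a centered Gaussian field $Z^\infty_s(f)$, linear in $f$. We put
\[
\mathcal G^m_t=\sigma\left(Z^\infty_s(g);\ s\le t,\ g\in\cP_m\right).
\]

When $f_1,\ldots,f_d$ is a basis of $\cP_m$, we write $\Phi_m$ for the map $y$. Let $\rk_m(K)$ be the maximal rank of its differential on $S^K$. The minors are analytic and $S^K$ is connected, so this rank is attained outside a closed null set.

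\begin{prop}\label{propRank}
a) If $K\ge N_m$, then $\rk_m(K)=N_m$.\\
b) There is an integer $K_m$ such that $\rk_m(K)=(n-1)K$ if and only if $K\le K_m$. It satisfies
\[
\frac{N_m}{n-1}-\frac{n-2}2\le K_m\le\frac{N_m}{n-1}.
\]
In particular, $K_m=2m$ for $n=2$, and $K_m=\lfloor m(m+2)/2\rfloor$ for $n=3$.
\end{prop}
The proof is in Appendix \ref{apRank}.

\section{A Conditional Central Limit Theorem}\label{secCLT}

Let us first explain the time scales. Suppose that the harmonics of degree at most $2^j$ are known with time resolution $\tau_j$. Over a window of length $h$, their brackets can then be measured with relative error $\sqrt{\tau_j/h}$. By (\ref{gamma}), this measures the harmonics of degree at most $2^{j+1}$ with error $\sqrt{K\tau_j/h}$. During the window, these move by $\sqrt h$. Balancing the two errors leads us to define
\begin{equation}\label{tau}
\tau_0=\eps,\qquad\tau_{j+1}=\sqrt{K\tau_j},\qquad\text{that is,}\qquad\tau_j=K(\eps/K)^{2^{-j}} .
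\end{equation}
This sequence is nondecreasing. We write
\[
\mathcal E^{K,\eps}(f)=E\Big[\big(Z^K_t(f)-E[Z^K_t(f)\mid\cY_t]\big)^2\Big].
\]

\begin{theo}\label{theoMain}
Let $n\ge2$, $t>0$, $j\ge0$ and $m=2^j$.\\
a) Let $f\in\cH_\ell\setminus\{0\}$, with $m/2<\ell\le m$. There are constants $c,C>0$, depending only on $n,t,f$, such that for all $K\ge N_m$ and $\eps\in(0,1]$,
\[
c\,\min(1,\tau_j)\le\mathcal E^{K,\eps}(f)\le C\,\min(1,\tau_j).
\]
b) Let $K\to\infty$, with $\eps K^{m-1}\to0$ and $\eps K^{2m-1}\to\infty$. For every polynomial $f$ and every bounded Lipschitz function $\varphi$,
\begin{equation}\label{cclt}
E\left[\varphi(Z^K_t(f))\mid\cY_t\right]\ \overset{(law)}{\longrightarrow}\ E\left[\varphi(Z^\infty_t(f))\mid\mathcal G^m_t\right],
\end{equation}
jointly with the convergence of any finite number of the processes $Z^K(g)$. Moreover, $\mathcal E^{K,\eps}(f)$ converges to the conditional variance of $Z^\infty_t(f)$ given $\mathcal G^m_t$. This variance is zero if and only if $f\in\R\oplus\cP_m$.
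\end{theo}

The hypotheses of b) say that $\tau_j\to0$ and $\tau_{j+1}\to\infty$. The proof uses two Propositions, established in Appendices \ref{apEst} and \ref{apCoup}. The first says what the observation contains.

\begin{prop}\label{propEst}
Let $f\in\cP_{2^j}$. For all $K\ge1$, $\eps\in(0,1]$ and $s\le t$,
\[
E\Big[\big(Z^K_s(f)-E[Z^K_s(f)\mid\cY_t]\big)^2\Big]\le C\min(1,\tau_j).
\]
\end{prop}

The second says what it does not contain. Take $y$ as in Section \ref{secH}, cut into consecutive blocks $y_0,\ldots,y_J$, with $y_J$ nonempty. The subscript ${\le}i$ selects the blocks $0,\ldots,i$ (for $Q$, the leading principal submatrix), and the subscript $<$ selects the blocks $0,\ldots,J-1$. Put $z(x)=K^{-1/2}\sum_kx_k$. Let $U\subset S^K$ be a nonempty open set such that, for $x,x'\in U$ and $i<J$,
\begin{equation}\label{hyp}
\begin{gathered}
Q(x)\ge c_1I,\qquad|z(x)-z(x')|\le C_1|y_0(x)-y_0(x')|,\\
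|Q_{\le i}(x)-Q_{\le i}(x')|\le C_1K^{-1/2}|y_{\le i+1}(x)-y_{\le i+1}(x')| .
\end{gathered}
\end{equation}
Let $L(x)$ be the Cholesky factor of $Q(x)$.

\begin{prop}\label{propCoup}
Assume (\ref{hyp}). There are constants $c_0,C>0$, depending only on $n$, $t$, $c_1$, $C_1$, $J$ and the harmonics, with the following property. Suppose that $J=0$ or $\tau_{J-1}\le c_0$. Let $t_0=t-\delta\in(0,t)$, and work conditionally on an event $A\in\cF_{t_0}$ of positive probability. Let $\pi$ be the probability that $X_s\notin U$ for some $s\in[t_0,t]$.

On an extension of the probability space, there is a process $X'$ in $S^K$, equal to $X$ on $[0,t_0]$, for which a)--c) hold. In them, $T$ is the first time $s\ge t_0$ at which $X_s\notin U$ or $X'_s\notin U$.\\
a) On $[t_0,T)$,
\begin{align*}
dy(X_s)&=-\Lambda y(X_s)\,ds+L(X_s)\,dW_s,\\
dy(X'_s)&=-\Lambda y(X'_s)\,ds+L(X'_s)\,dW'_s+w_s\,ds .
\end{align*}
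Here $W=(W_<,W_J)$ and $W'=(W_<,\tilde W)$ are Brownian motions started from $0$ at time $t_0$, $W$ is a functional of $B$, and $\tilde W$ is independent of $(B,V)$. Also $w_J=0$ and $E\int_{t_0}^{t\wedge T}|w_s|^2ds\le C\delta^2/\tau_J^2$.\\
b) Both $P(T\le t)$ and the total variation distance between the laws of $(X',Y)$ and $(X,Y)$ on $[0,t]$ are at most $2\pi+C\delta/\tau_J$.\\
c) Suppose also that $\delta\le\min(1,\tau_J)$ and $X_{t_0}\in U$ on $A$. For every coordinate $F$ of $y_J$, every $\cY_t$-measurable $\phi$ and every $r>0$,
\[
P\left(|\phi-F(X_t)|\le r\sqrt\delta\right)\le C\left(r+\frac\delta{r^2}+\pi+\frac\delta{\tau_J}\right).
\]
\end{prop}

\pf{Theorem \ref{theoMain}}
a) The upper bound is Proposition \ref{propEst}. For the lower bound, choose a basis of $\cP_m$ made of harmonics and containing $f$. Let block $i$ consist of the degrees in $(2^{i-1},2^i]$, so that $J=j$. By (\ref{gamma}), the last two conditions of (\ref{hyp}) hold on all of $S^K$, with $C_1$ independent of $K$.

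There is $c_1>0$ such that
\[
P\left(Q(X_s)\ge2c_1I\right)\ge\tfrac12\qquad\text{for all }K\ge N_m\text{ and }s\in[t/2,t].
\]
For large $K$, this follows from (\ref{Qbounds}). For each of the finitely many other values of $K$, we have $\det Q>0$ almost everywhere by Proposition \ref{propRank} a), and the density of $X_s$ is bounded uniformly in $s\in[t/2,t]$.

Take $U=\{Q>c_1I\}$ and $A=\{Q(X_{t_0})\ge2c_1I\}$. Then $\pi\le C\delta$ by (\ref{Qbounds}). Suppose first that $\tau_j\le c_0$, where we may assume $c_0\le\min(1,t/2)$. Apply Proposition \ref{propCoup} c) with $F=F_f$ and $\delta=\kappa\tau_j$. Choosing first $r$ and then $\kappa\le1$ small makes the bound less than $1/2$. Every estimator of $Z^K_t(f)$ therefore errs by more than $r\sqrt{\kappa\tau_j}$ with probability at least $1/4$. This gives $\mathcal E^{K,\eps}(f)\ge c\,\tau_j$.

Finally, $\mathcal E^{K,\eps}(f)$ is nondecreasing in $\eps$, since the observer may add noise. The case $\tau_j>c_0$ thus follows from the case $\tau_j=c_0$.

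\medskip\noindent
b) Keep the blocks $0,\ldots,j$. Add a block $J=j+1$ which completes them to a basis of $\cP_{\ell_*}$, where $\ell_*\ge\max(2m,\deg f)$. The last two conditions of (\ref{hyp}) again hold on $S^K$. Write $Z^K_t(f)=\nu\cdot\bar y^K_t$, and set
\[
k(s)=\bar L(s)^\top e^{-\Lambda(t-s)}\nu,\qquad q(t_0)=\int_{t_0}^t|k_J(s)|^2ds,\qquad q=q(0),\qquad\mu=\int_0^tk_<\cdot dW^\infty_< .
\]
Since $\bar L(s)$ is triangular and invertible for $s>0$, formula (\ref{limit}) shows that $\mathcal G^m_t$ is generated, up to null sets, by $W^\infty_<$ on $[0,t]$. Given $\mathcal G^m_t$, the variable $Z^\infty_t(f)$ is therefore Gaussian with mean $\mu$ and variance $q$. As $k_J=\bar L_{JJ}^\top e^{-\Lambda_J(t-s)}\nu_J$, we have $q=0$ exactly when $\nu_J=0$, that is, when $f\in\R\oplus\cP_m$.

Let $\varphi_q$ be the convolution of $\varphi$ with $\mathcal N(0,q)$. The right side of (\ref{cclt}) is $\varphi_q(\mu)$. Call the left side $G_K$. We first show that
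\begin{equation}\label{norm}
\limsup_K\|G_K\|_2\le\|\varphi_q(\mu)\|_2 .
\end{equation}

Fix $t_0\in(0,t)$, and $c_1>0$ with $\bar Q\ge2c_1I$ on $[t_0,t]$. Apply Proposition \ref{propCoup} with $U=\{Q>c_1I\}$ and $A$ the whole space. This is allowed, because $\tau_{J-1}\to0$. We have $\pi\to0$ by (\ref{Qbounds}), and $\tau_J\to\infty$. Hence $P(T\le t)$, the total variation distance and $E\int|w|^2$ all tend to $0$. In particular, $Q(X'_s)-\bar Q(s)\to0$ in probability, uniformly on $[t_0,t]$, since this holds for $X$. Solving the linear equation for $y(X')$, we get
\[
\nu\cdot\left(y(X'_t)-E[y(X_t)]\right)=\xi_K+\int_{t_0}^tk_J\cdot d\tilde W+o_P(1),
\]
where
\[
\xi_K=\nu\cdot e^{-\Lambda(t-t_0)}\bar y^K_{t_0}+\int_{t_0}^tk_<\cdot dW_< .
\]
The integral against $\tilde W$ has law $\mathcal N(0,q(t_0))$ and is independent of $(G_K,\xi_K)$. Now $G_K$ is a bounded function of $Y$, and we may replace $(X,Y)$ by $(X',Y)$. Thus
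\[
E[G_K^2]=E\left[G_K\,\varphi(Z^K_t(f))\right]=E\left[G_K\,\varphi_{q(t_0)}(\xi_K)\right]+o(1).
\]
The two terms of $\xi_K$ are independent, so $\xi_K$ converges in law to a centered Gaussian variable $\xi$ with variance $\int_0^t|k|^2-q(t_0)$. By Cauchy--Schwarz, $\limsup\|G_K\|_2\le\|\varphi_{q(t_0)}(\xi)\|_2$. Letting $t_0\to0$ gives (\ref{norm}).

Next, $\mu$ can be approximated in $L^2$ by finite sums $\mu^\infty=\sum_iZ^\infty_{s_i}(g_i)$, with $s_i\le t$ and $g_i\in\cP_m$. Put $\mu^K=\sum_iZ^K_{s_i}(g_i)$. By Proposition \ref{propEst}, $\mu^K$ is within $o(1)$ in $L^2$ of a $\cY_t$-measurable variable. Therefore
\[
E\left[G_K\varphi_q(\mu^K)\right]=E\left[\varphi(Z^K_t(f))\varphi_q(\mu^K)\right]+o(1)\longrightarrow E\left[\varphi_q(\mu)\varphi_q(\mu^\infty)\right].
\]
Expanding the square and using (\ref{norm}), we obtain
\[
\limsup_K\|G_K-\varphi_q(\mu^K)\|_2\le\|\varphi_q(\mu)-\varphi_q(\mu^\infty)\|_2 .
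\]
The right side is as small as we wish, and $\mu^K\to\mu^\infty$ in law jointly with the $Z^K(g)$. This proves (\ref{cclt}) with its joint form. Since $Z^K_t(f)$ is bounded in $L^4$, taking for $\varphi$ truncations of the identity gives $\mathcal E^{K,\eps}(f)\to q$.
\QED

\begin{rem}
For $m=1$, part b) says that when $\eps\to0$ and $\eps K\to\infty$, the observer learns asymptotically just what the Gaussian limit of \cite{VY} predicts. Part a) shows that this fails when $\eps K\to0$. In the critical windows $\eps\asymp K^{1-m}$, $m\ge2$, part a) gives the order of the error, but we do not identify the limit of the filter.
\end{rem}

\section{The case of a fixed number of Brownian motions}\label{secK}

In this Section, constants may depend on $K$. The observation is symmetric in the rods, so we measure errors by
\[
\dist(x,x')=\min_{\varsigma}\max_k|x_k-x'_{\varsigma(k)}|,
\]
where $\varsigma$ runs over the permutations of $\{1,\ldots,K\}$.

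\begin{theo}\label{theoK}
Fix $n\ge2$, $K\ge1$ and $t>0$. Let $m$ be the least of the numbers $1,2,4,\ldots$ such that $K\le K_m$, with $K_m$ as in Proposition \ref{propRank}.\\
a) There are $\cY_t$-measurable configurations $\hat X^\eps$ such that $\eps^{-1/(2m)}\dist(\hat X^\eps,X_t)$ is bounded in probability as $\eps\to0$.\\
b) With the supremum taken over all $\cY_t$-measurable configurations,
\[
\lim_{r\to0}\ \limsup_{\eps\to0}\ \sup_{\hat X}P\left(\dist(\hat X,X_t)\le r\,\eps^{1/(2m)}\right)=0 .
\]
\end{theo}

In the circle, the optimal error is thus of order $\eps^{2^{-\lceil\log_2K\rceil}}$ for $K\ge2$. In $S_2$, the first values are:
\[
\begin{array}{c|ccccc}
K&1&2\text{ to }4&5\text{ to }12&13\text{ to }40&41\text{ to }144\\\hline
\text{error}&\eps^{1/2}&\eps^{1/4}&\eps^{1/8}&\eps^{1/16}&\eps^{1/32}
\end{array}
\]
For $n\ge4$, Proposition \ref{propRank} locates each jump of the exponent to within $(n-2)/2$ rods.

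\pf{Theorem \ref{theoK}}
a) Let $m'\ge\max(m,K)$ be a power of $2$. Proposition \ref{propEst} provides estimators $\hat\Phi_m$ and $\hat\Phi_{m'}$ of $\Phi_m(X_t)$ and $\Phi_{m'}(X_t)$, with $L^2$ errors $O(\eps^{1/(2m)})$ and $O(\eps^{1/(2m')})$. Let $\hat X^\eps$ be a measurable minimizer over $S^K$ of
\[
\eps^{-1/(2m)}|\Phi_m(x)-\hat\Phi_m|+\eps^{-1/(2m')}|\Phi_{m'}(x)-\hat\Phi_{m'}| .
\]
Comparing with $x=X_t$, we find that $\Phi_m(\hat X^\eps)-\Phi_m(X_t)=O_P(\eps^{1/(2m)})$, and that $\Phi_{m'}(\hat X^\eps)\to\Phi_{m'}(X_t)$ in probability.

For each $\nu\in\R^n$, the vector $\Phi_{m'}(x)$ determines the first $K$ power sums of the numbers $\nu\cdot x_k$, and hence these numbers up to order. By the Cram\'er--Wold theorem, it determines $x$ up to order. By compactness, $\dist(\hat X^\eps,X_t)\to0$ in probability.

Since $K\le K_m$ and $X_t$ has a density, $\Phi_m$ is almost surely an immersion at $X_t$. So there is a random $\eta>0$, not depending on $\eps$, such that $|\Phi_m(x)-\Phi_m(X_t)|\ge\eta|x-X_t|$ whenever $|x-X_t|\le\eta$. As $\Phi_m$ is symmetric, a) follows.

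\medskip\noindent
b) Write $m=2^J$. Let $\Omega$ be the open set, of full measure, on which $\Phi_1,\Phi_2,\Phi_4,\ldots,\Phi_m$ all have maximal rank. Fix $x^0\in\Omega$. Choose successively blocks $y_i$ among the coordinates of $\Phi_{2^i}$, so that the differentials of $y_{\le i}$ at $x^0$ form a basis of the span of those of $\Phi_{2^i}$. Then $y$ is a chart near $x^0$, and $y_J$ is nonempty because $m$ is minimal.

Let $U$ be a small box around $x^0$ in this chart. On $U$, the differential of $\Phi_{2^i}$ lies in the span of the differentials of $y_{\le i}$. Hence $\Phi_{2^i}$ is a Lipschitz function of $y_{\le i}$ alone. Together with (\ref{gamma}), this gives (\ref{hyp}).

Let $U_0\subset U$ be a compact neighbourhood of $x^0$, and take $A=\{X_{t-\delta}\in U_0\}$ with $\delta=\kappa\tau_J$, $\kappa\le1$. Then $\pi\le C\delta$, and $\delta\to0$ with $\eps$. The coordinates of $y_J$ are Lipschitz for $\dist$, so Proposition \ref{propCoup} c) yields
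\[
\limsup_{\eps\to0}\ \sup_{\hat X}P\left(\dist(\hat X,X_t)\le r\sqrt{\kappa\tau_J},\ X_{t-\delta}\in U_0\right)\le C(r+\kappa).
\]
Given $\eta>0$, finitely many such sets $U_0$ contain $X_{t-\delta}$ with probability at least $1-\eta$, for all $\delta\le t/2$. We sum over them, and let $r,\kappa\to0$ and then $\eta\to0$. Since $\sqrt{\tau_J}$ is a constant multiple of $\eps^{1/(2m)}$, this proves b).
\QED

\appendix
\section{Appendix}

\subsection{Estimation by iterated brackets}\label{apEst}

The correction for noise used below is a variant of Zhou's autocovariance correction \cite{Zhou}. The point is that its output satisfies the same hypotheses as its input, so that it can be iterated without loss.

\pf{Proposition \ref{propEst}}
If $\tau_j>\min(t,1/8)$, the estimator $0$ suffices. Assume the contrary.

Fix $\zeta\in\mathbb C^n$ with $\zeta\cdot\zeta=0$, the product being bilinear, and put $e_\ell(\theta)=(\zeta\cdot\theta)^\ell$. These are complex harmonics. As $\zeta$ varies, their real and imaginary parts span $\cH_\ell$, since $\cH_\ell$ is irreducible under $O(n)$. It is therefore enough to estimate the martingales
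\[
M^\ell_s=e^{\lambda_\ell s}F_{e_\ell}(X_s),\qquad1\le\ell\le2^j,
\]
for finitely many $\zeta$. On $[0,t]$, they satisfy $\|M^\ell_s-M^\ell_v\|_p\le C_p|s-v|^{1/2}$. We have $\Gamma(e_a,e_b)=-ab\,e_{a+b}$ and $\lambda_{a+b}-\lambda_a-\lambda_b=ab$, so (\ref{gamma}) gives
\begin{equation}\label{bracket}
d\langle M^a,M^b\rangle_s=K^{-1/2}M^{a+b}_s\,d(e^{-abs}).
\end{equation}

Say that $M^\ell$ is \emph{tracked at scale} $h$ if, for $0\le r<t/h$, there are $\cY_{(r+1)h}$-measurable variables
\[
O_r=M^\ell_{rh}+\xi_r+\eta_r ,
\]
where $\xi_r$ is $\cF_{(r+1)h}$-measurable and, for all $p<\infty$,
\begin{equation}\label{track}
E[\xi_r\mid\cF_{rh}]=0,\qquad\|\xi_r\|_p\le C_p\sqrt h,\qquad\|\eta_r\|_p\le C_p\,h/\sqrt K .
\end{equation}
For $i\le j$, choose $h_i\in(\tau_i/2,\tau_i]$ with $t/h_i$ a power of $2$. For $i<j$, we have $\tau_{i+1}/\tau_i=K/\tau_{i+1}\ge8$, so $h_{i+1}/h_i$ is an integer at least $4$. We prove by induction on $i$ that $M^\ell$ is tracked at scale $h_i$ for all $\ell\le2^i$. The case $i=j$ gives the Proposition, by using $O_r$ with $|s-rh_j|\le h_j$.

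For $i=0$ and $h=h_0$, note that $\zeta\cdot Z^K_s=e^{-\lambda_1s}(M^1_s-M^1_0)$, where $M_0^1$ is deterministic. Put
\[
O_r=M^1_0+\zeta\cdot\left(Y_{(r+1)h}-Y_{rh}\right)\Big/\int_{rh}^{(r+1)h}e^{-\lambda_1s}ds .
\]
Then (\ref{track}) holds with $\eta_r=0$, because $\eps/\sqrt h\le2\sqrt h$.

Now let $h=h_i$ and $H=h_{i+1}=Nh$, so that $H^2\asymp Kh$. Keeping every $N$-th variable $O_r$ shows that $M^1$ is tracked at scale $H$. Any other $\ell\le2^{i+1}$ equals $a+b$ with $1\le a,b\le2^i$. Consider one interval $[s_0,s_0+H]$ of the coarse grid. Put $s_r=s_0+rh$, and number the trackers $O^a_r,O^b_r$ accordingly. For $1\le r\le N-2$, define
\[
D_r=(O^a_{r+1}-O^a_{r-1})(O^b_{r+1}-O^b_{r-1})-(O^a_r-O^a_{r-1})(O^b_r-O^b_{r-1}).
\]
Let $\tilde D_r$ be the same expression with the $\eta$'s removed. By H\"older's inequality, $\|D_r-\tilde D_r\|_p\le C_ph^{3/2}/\sqrt K$.

Once the $\eta$'s are removed, the two differences for each of the indices $a,b$ read
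\[
A_r+(M_{s_{r+1}}-M_{s_r})+\xi_{r+1}\qquad\text{and}\qquad A_r+\xi_r,
\]
where $A_r=M_{s_r}-M_{s_{r-1}}-\xi_{r-1}$ is $\cF_{s_r}$-measurable. The terms $A^a_rA^b_r$ cancel in $\tilde D_r$, and all the mixed terms are centered given $\cF_{s_r}$. Consequently,
\[
\tilde D_r=\langle M^a,M^b\rangle_{s_{r+1}}-\langle M^a,M^b\rangle_{s_r}+\xi^a_{r+1}\xi^b_{r+1}-\xi^a_r\xi^b_r+\chi_r ,
\]
where $\chi_r$ is $\cF_{s_{r+2}}$-measurable, $E[\chi_r\mid\cF_{s_r}]=0$ and $\|\chi_r\|_p\le C_ph$. Burkholder's inequality, applied separately to even and odd $r$, gives $\|\sum\chi_r\|_p\le C_p\sqrt{hH}$. The products of the $\xi$'s telescope to a term of order $h$. We take
\[
O^{a+b}=\frac{\sqrt K}{e^{-abs_{N-1}}-e^{-abs_1}}\sum_{r=1}^{N-2}D_r .
\]
This variable is $\cY_{s_0+H}$-measurable, and the prefactor is of order $\sqrt K/H$. There are three contributions to it.
\begin{itemize}
\item By (\ref{bracket}), the brackets give a deterministic weighted average of $M^{a+b}$ over $[s_1,s_{N-1}]$. This is $M^{a+b}_{s_0}$ plus a term of order $\sqrt H$, centered given $\cF_{s_0}$.
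\item The $\chi_r$ give a term of order $\sqrt{Kh/H}\asymp\sqrt H$, also centered given $\cF_{s_0}$.
\item The telescoping sum and the differences $D_r-\tilde D_r$ give a term of order $\sqrt K\,h/H+\sqrt h\asymp H/\sqrt K$.
\end{itemize}
These are the requirements (\ref{track}) at scale $H$.
\QED

\subsection{Two samples with the same observation}\label{apCoup}

Pulling one process towards another by a drift, and paying for it with Girsanov's theorem, is a known device; see e.g.\ \cite{Hai}. Here block $i$ is pulled at its own rate $1/\tau_i$, and the last block is left free.

\pf{Proposition \ref{propCoup}}
\emph{Construction.} On $U$, the matrix $R=L^{-1}Dy$ has orthonormal rows. Outside $U$, let $R$ be any fixed matrix with this property. Denote its groups of rows by $R_<$ and $R_J$. Let $\tilde B$ be a new independent Brownian motion in $\R^{nK}$. Put $u=y(X')-y(X)$, and on $[t_0,T)$ set
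\[
w_i=-u_i/\tau_i\quad(i<J),\qquad w_J=0,\qquad\beta=Dy(X')^\top Q(X')^{-1}w .
\]
Define $X'$ by
\begin{align*}
dB'&=R_<(X')^\top R_<(X)\,dB+\left(I-R_<(X')^\top R_<(X')\right)d\tilde B,\\
dX'&=\Pi(X')\,(dB'+\beta\,ds)-\tfrac{n-1}2X'\,ds .
\end{align*}
The coefficients extend smoothly to a neighbourhood of $\overline U\times\overline U$, so the system has a solution up to time $T$. After $T$, take $\beta=0$ and $dB'=d\tilde B$. By L\'evy's theorem, $(B',V)$ is a Brownian motion after $t_0$.

Set $W=\int_{t_0}^\cdot R(X)\,dB$ and $\tilde W=\int_{t_0}^\cdot R_J(X')\,d\tilde B$. By L\'evy's theorem again, $(B,V,\tilde W)$ is a Brownian motion after $t_0$, so $\tilde W$ is independent of $(B,V)$. Before $T$, we have
\[
R(X')\,dB'=(dW_<,d\tilde W),\qquad Dy(X')\beta=w,\qquad|\beta|^2\le|w|^2/c_1 .
\]
This gives the two equations in a).

\medskip\noindent
\emph{Size of the drift.} Put
\[
g_i=\sup_{t_0\le s\le t}E\left[|u_i(s)|^2;\ s<T\right]<\infty .
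\]
Since $L$ is bounded and $w_J=0$, we have $g_J\le C\delta$. For $i<J$, as $L$ is triangular,
\[
du_i=-(\Lambda_i+\tau_i^{-1})u_i\,ds+\left(L(X')-L(X)\right)_{i,<}\,dW_< .
\]
The rows of $L$ in block $i$ depend only on $Q_{\le i}$. Moreover, the Cholesky map is Lipschitz on the compact convex set $\{c_1I\le Q\le CI\}$. By (\ref{hyp}), the diffusion coefficient above is thus at most $CK^{-1/2}|u_{\le i+1}|$. Variation of constants and the It\^o isometry give
\[
g_i\le C\,\frac{\tau_i}K\,(g_0+\cdots+g_{i+1}).
\]
We sum over the indices up to $i$, using that the $\tau_i$ are nondecreasing. If $c_0$ is small, the terms $g_0,\ldots,g_i$ on the right can be absorbed, and we obtain $g_i\le C\tau_ig_{i+1}/K$. Since $K\tau_i=\tau_{i+1}^2$, it follows that
\begin{equation}\label{cascade}
\frac{g_i}{\tau_i^2}\le C\,\frac{g_{i+1}}{\tau_{i+1}^2}\quad(i<J),\qquad\text{hence}\qquad\frac{g_i}{\tau_i^2}\le\frac{C\delta}{\tau_J^2}\quad(i\le J).
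\end{equation}
This completes a).

\medskip\noindent
\emph{Change of measure.} Let $\gamma=\eps^{-1}(z(X)-z(X'))$ on $[t_0,T)$, and $\gamma=0$ elsewhere. By (\ref{hyp}), (\ref{cascade}) and $\tau_0=\eps$,
\begin{equation}\label{energy}
E\int_{t_0}^t\left(|\beta|^2+|\gamma|^2\right)ds\le C\delta^2/\tau_J^2 .
\end{equation}
For given $K$ and $\eps$, both drifts are bounded. Girsanov's theorem provides a probability $P'$, equal to $P$ on $\cF_{t_0}$, under which $(B'+\int\beta,\ V+\int\gamma)$ is a Brownian motion on $[t_0,t]$. The relative entropy of $P$ with respect to $P'$ is half the left side of (\ref{energy}). By Pinsker's inequality, $\|P-P'\|_{TV}\le C\delta/\tau_J$.

Define $Y'$ as in (\ref{obs}), with the same deterministic centering, but from $X'$ and $V+\int\gamma$. By uniqueness for (\ref{sde}), the law of $(X',Y')$ under $P'$ is that of $(X,Y)$ under $P$. In particular, $P(T\le t)\le2\pi+C\delta/\tau_J$. The choice of $\gamma$ makes $Y'=Y$ up to time $T$, and b) follows.

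\medskip\noindent
\emph{Separation.} Assume the hypotheses of c). The entries of $Q$ have bounded gradients and Laplacians, and $E(\int|\beta|\,ds)^2\le C\delta$ by (\ref{energy}). By It\^o's formula, for $s\in[t_0,t]$,
\[
E\left[|L(X_s)-L(X_{t_0})|^2+|L(X'_s)-L(X_{t_0})|^2;\ s<T\right]\le C\delta .
\]
We freeze $L$ at $X_{t_0}$ in the equations of a). The frozen terms in $W_<$ cancel, and on $\{T>t\}$ we get
\[
y_J(X'_t)=y_J(X_t)+L_{JJ}(X_{t_0})\left(\tilde W_t-W_{J,t}\right)+e,\qquad E\left[|e|^2;\ T>t\right]\le C\delta^2 .
\]
The matrix $L_{JJ}^{-1}$ is a diagonal block of $L^{-1}$, so its norm is at most $c_1^{-1/2}$. Given $(B,V)$, each coordinate of $L_{JJ}(X_{t_0})\tilde W_t$ is therefore Gaussian with variance at least $c_1\delta$, while $\phi$, $X$ and $W$ are fixed. Hence
\[
P\left(|\phi-F(X'_t)|\le r\sqrt\delta\right)\le Cr+C\delta/r^2+P(T\le t).
\]
By b), replacing $X'$ by $X$ costs at most $2\pi+C\delta/\tau_J$. This proves c).
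\QED

\subsection{The rank of the moment map}\label{apRank}

The exchange argument below is the stationarity argument of \AA dlandsvik \cite{Ad}, in the equivariant form of Blomenhofer and Casarotti \cite{BC}. Since $\cP_m$ is reducible, we use the irreducibility of the tangent space instead.

\pf{Proposition \ref{propRank}}
For a finite set $A\subset S$, let $E(A)$ be the space of $f\in\cP_m$ whose gradient vanishes on $A$. The rank of $\Phi_m$ at $x$ is $N_m-\dim E(\{x_1,\ldots,x_K\})$. Put $\rk_m(0)=0$ and $d_k=\rk_m(k)-\rk_m(k-1)$. Fix $\theta\in S$, and let
\[
D(A)=\{\nabla f(\theta):f\in E(A)\}\subset\theta^\perp .
\]
By rotation invariance, $\dim D(A)=d_{k+1}$ almost surely when $A$ consists of $k$ independent uniform points. Since $D(A)$ decreases as $A$ grows, $n-1=d_1\ge d_2\ge\cdots$.

If $d_{k+1}=0$, then for almost every such $A$, the functions in $E(A)$ have zero gradient almost everywhere. So $E(A)=\{0\}$ and $\rk_m(k)=N_m$. The rank therefore increases strictly until it reaches $N_m$. This proves a), and shows that $\sum_kd_k=N_m$.

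Suppose now that $d_{k+1}=d_{k+2}$. Adding one uniform point to $A$ almost surely leaves $D(A)$ unchanged. By symmetry, so does removing one of the old points afterwards. After $k$ such exchanges, $D(A)$ equals an independent copy of itself, so it is almost surely constant. Its law is invariant under the stabilizer of $\theta$ in $O(n)$, which acts irreducibly on $\theta^\perp$. Hence $d_{k+1}\in\{0,n-1\}$.

Thus each of the values $1,\ldots,n-2$ occurs at most once among the $d_k$. If $K_m$ is the number of $k$ with $d_k=n-1$, then
\[
0\le N_m-(n-1)K_m\le\frac{(n-1)(n-2)}2 ,
\]
which is b). The last assertion follows from $N_m=2m$ for $n=2$, and $N_m=m(m+2)$ for $n=3$.
\QED

\end{document}
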